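\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Yy}{\mathcal{Y}}
\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\Pt}{\bar P^{(t)}}
\newcommand{\Dt}{\bar D^{(t)}}
\newcommand{\bs}{\beta^\star}

\title{\bf An Elementary Analysis of Screening\\ for Sparse Online Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

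\begin{document}
\maketitle

\begin{abstract}
Screening rules discard features that cannot appear in the solution of a sparse regression problem. Liang and Poon extended the gap-safe rule to online algorithms, whose dual points need not be feasible. They proved that their rule is safe for the sampled objective, and that the online objective, dual certificates and duality gap converge. In this paper we give a short, self-contained proof of these results. It rests on one identity for the gap and on one law of large numbers, which we prove from a variance recursion. No duality theorem, concentration inequality or martingale is used. The screening radius is unchanged, and the sampling error in the online certificate loses a factor equal to the dimension. The same identity also gives finite identification of the support.
\end{abstract}

\section{Introduction}

\subsection{Background}

Many sparse estimators in statistics and machine learning are defined by a problem of the form
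\begin{equation}\label{eq:P}\tag{$P_\lambda$}
\min_{\beta\in\RR^n}\ \big\{P_\lambda(\beta)=F(\beta)+\lambda\Omega(\beta)\big\},
\quad\text{where}\quad F(\beta):=\EE_{(x,y)}[f_y(x^\top\beta)].
\end{equation}
Here $\lambda>0$, and the law $\Lambda$ of $(x,y)$ is carried by a compact set $\Xx\times\Yy\subset\RR^n\times\RR$. We work under the following assumptions.
\begin{enumerate}[leftmargin=4em,label=(\textbf{H.\arabic*}),ref=\textbf{H.\arabic*}]
\item\label{H1} Each $f_y:\RR\to\RR$ is convex and differentiable, and $f_y'$ is $L$-Lipschitz with $L>0$.
\item\label{H2} $\Omega(\beta)=\sum_{g\in\Gg}\Omega_g(\beta_g)$, where $\Gg$ is a partition of $\{1,\dots,n\}$ and each $\Omega_g$ is a norm.
\item\label{H3} The losses are non-negative, and $f_y(0)\le K$ for a constant $K$ and all $y\in\Yy$.
\end{enumerate}
The first two are the standing assumptions of \citet{LP}. The third is not in their list, but their proofs use both of its parts (Remark~\ref{rem:H3}). The squared, logistic and squared hinge losses satisfy \eqref{H1} and \eqref{H3}.

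\subsubsection{Screening, from batch to online}

Safe screening goes back to \citet{EVR}. \citet{BERG} made it dynamic by repeating the test while the solver runs. The gap-safe rules of \citet{FGS} and \citet{NFGS} base the test on the duality gap, and \citet{SB} used such a rule to obtain support identification for a conditional gradient method.

The gap-safe rules require a feasible dual point, and an online method cannot revisit its samples to produce one. \citet{LP} removed this obstacle by adding a penalty for infeasibility to the gap. Their main theorems are four statements: two convergence propositions in their Section~3.1.3, and the screen gap lemma and online screen rule in their Section~3.2.

\subsection{Our contributions}

We prove all four statements by a more elementary argument.
\begin{enumerate}[label=(\roman*)]
\item The original proof of the screen gap lemma works in the dual problem. It combines strong convexity of the conjugates, a rescaling to a feasible point, the dual optimality condition and an inversion of subdifferentials. We evaluate the identity \eqref{eq:id} at a primal minimizer. This gives the lemma in one chain of inequalities, whether or not the dual point is feasible.

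\item The original convergence proofs use strong duality for \eqref{eq:P}, the Azuma--Hoeffding inequality, two applications of the theorem of \citet{RS}, and the stochastic Arzel\`a--Ascoli theorem of \citet{Andrews}. We evaluate the same identity at a minimizer of \eqref{eq:P}. The only probabilistic input left is a law of large numbers for bounded variables, which we prove in a few lines from their variances.
\end{enumerate}
The proofs rely only on calculus, basic integration and the first-order optimality condition. One bound in \citet{LP} holds only if the iterates stay in the set where the loss derivatives are assumed bounded. We prove it in that case, prove a version for arbitrary iterates, and show that the restriction cannot simply be dropped (Remark~\ref{rem:rho}). We also obtain a finite identification result (Corollary~\ref{cor:ident}).

\begin{remark}
The ingredients have a history. Splitting a duality gap into Fenchel--Young residuals is standard; see \citet[Theorem~1]{AD}, where both sides are infinite at an infeasible point. Lemma~\ref{lem:FY} is the refined Fenchel--Young inequality, which appears in \citet{NLFST}. \citet{RYU} use it to build safe balls from feasible dual points, and theirs is the closest argument to our proof of the screen gap lemma. The comparison with the certificate frozen at the solution, $W_t$ below, is already in \citet{LP}.

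Deducing a strong law from a summable series of variances follows \citet{DEL} and \citet{Lyons}. The deterministic step in that deduction is a form of \citet[Proposition~2]{AIS} and \citet[Lemma~A.5]{Mairal}. We carry it out by taking cubes, a device that \citet{Tao} used in continuous time. What is new here is the observation that these tools suffice for the whole online analysis.
\end{remark}

\paragraph{Paper organization}
Section~\ref{sec:screening} recalls how a certificate controls the support. Section~\ref{sec:online} defines the online quantities and states the results. All proofs are in the appendix.

\section{Dual certificates and safe screening}\label{sec:screening}

Let $\norm{\cdot}$ be the Euclidean norm and $B:=\max_{x\in\Xx}\norm{x}$. We write $\Omega_g^D(Z)$ for the dual norm of $\Omega_g$ evaluated at the block $Z_g$. The dual norm of $\Omega$ is then $\Omega^D=\max_{g}\Omega_g^D$, and
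\begin{equation}\label{eq:subdiff}
Z\in\partial\Omega(\beta)\quad\Longleftrightarrow\quad
\Omega^D(Z)\le1\ \text{ and }\ \dotp{Z}{\beta}=\Omega(\beta).
\end{equation}
Suppose that $\beta$ minimizes $H+\lambda\Omega$ with $H$ differentiable. The first-order optimality condition says that the \emph{dual certificate} $Z=-\nabla H(\beta)/\lambda$ lies in $\partial\Omega(\beta)$. By \eqref{eq:subdiff}, the non-negative numbers $\Omega_g(\beta_g)-\dotp{Z_g}{\beta_g}$ then sum to zero, so each of them vanishes. Hence
\begin{equation}\label{eq:support}
\Omega_g^D(Z)<1\quad\Longrightarrow\quad\beta_g=0.
\end{equation}
A screening rule checks the left side of \eqref{eq:support} using an estimate of $Z$ and a bound on its error.

\section{Screening for online algorithms}\label{sec:online}

Section~\ref{sec:conv} describes the estimates of \citet{LP} and their convergence. Section~\ref{sec:rule} gives the error bound and the resulting rule.

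\subsection{Online certificates and objectives}\label{sec:conv}

Let $(x_s,y_s)_{s\ge1}$ be independent samples from $\Lambda$. Let $(\beta_s)_{s\geq1}$ be the iterates of an online method; they may depend on the samples in any way. Fix $\mu_1=1$ and $\mu_t\in(0,1)$ for $t\ge2$, with
\begin{equation}\label{eq:mu}
\sum_t\mu_t=+\infty\qquad\text{and}\qquad\sum_t\mu_t^2<+\infty.
\end{equation}
The running average $\bar c_t=(1-\mu_t)\bar c_{t-1}+\mu_tc_t$ of a sequence $(c_s)$ equals $\sum_{s\le t}\eta_s^{(t)}c_s$, where
\[
\eta_s^{(t)}:=\mu_s\prod_{i=s+1}^t(1-\mu_i)>0,\qquad \sum_{s\le t}\eta_s^{(t)}=1.
\]
We abbreviate $\sum_{s\le t}\eta_s^{(t)}$ to $\sum_s\eta_s$, and put $\sigma_t:=(\sum_s\eta_s^2)^{1/2}\le1$.

\subsubsection{Online duality gap and certificate}

With $f_y^*(u):=\sup_z\{uz-f_y(z)\}$, the online primal and dual objectives are
\[
\Pt(\beta):=\sum_s\eta_sf_{y_s}(x_s^\top\beta)+\lambda\Omega(\beta),
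\qquad
\Dt(\theta):=-\sum_s\eta_sf_{y_s}^*(\theta_s).
\]

\begin{definition}[Online gap and certificate]\label{def:gap}
For $\theta_s:=f_{y_s}'(x_s^\top\beta_s)$, set
\[
\gap_t(\beta):=\Pt(\beta)-\Dt(\theta),\qquad
\bar Z_t:=-\frac1\lambda\sum_s\eta_s\theta_sx_s.
\]
\end{definition}

The same formulas make sense for any $\theta\in\RR^t$ with $\Dt(\theta)$ finite. Such a $\theta$ is \emph{feasible} if its certificate satisfies $\Omega^D(\bar Z_t)\le1$.

Since $\Pt\ge\lambda\Omega$, the function $\Pt$ has a minimizer $\beta^{\star,(t)}$. Put
\[
\theta_s^{\star,(t)}:=f_{y_s}'(x_s^\top\beta^{\star,(t)}),\qquad
Z^{\star,(t)}:=-\frac1\lambda\sum_s\eta_s\theta_s^{\star,(t)}x_s\in\partial\Omega(\beta^{\star,(t)}).
\]
\citet{LP} define $\theta^{\star,(t)}$ as the maximizer of $\Dt$ over feasible points. Lemma~\ref{lem:gap} shows that the two definitions agree, so the choice of minimizer does not matter.

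\subsubsection{Convergence results}

Let $\bs$ be a minimizer of \eqref{eq:P}. Let $\Oo$ be a closed set containing $\bs$, and $G$ a constant, such that
\begin{equation}\label{eq:G}
\abs{f_y'(x^\top\beta)}\le G\qquad\text{for all }(x,y)\in\Xx\times\Yy,\ \beta\in\Oo.
\end{equation}
\citet{LP} assume this with $\Oo$ compact. For the logistic loss one may also take $\Oo=\RR^n$. By \eqref{H1},
\begin{equation}\label{eq:growth}
\abs{f_y'(x^\top\beta)}\le G+LB\norm{\beta-\bs}\qquad\text{for all }\beta\in\RR^n.
\end{equation}
So we may differentiate $F$ under the expectation, and the certificate of \eqref{eq:P} is
\[
Z^\star:=-\frac1\lambda\EE[f_y'(x^\top\bs)x]\in\partial\Omega(\bs).
\]
The symbol $\lesssim$ hides a constant that depends only on $L,G,B,K,\lambda,\Omega$ and $\bs$.

\begin{proposition}[Convergence of the online problem]\label{prop:obj}
The following hold.
\begin{enumerate}[label={\rm(\roman*)}]
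\item For each compact $C\subset\RR^n$, almost surely $\sup_{\beta\in C}\abs{\Pt(\beta)-P_\lambda(\beta)}\to0$.
\item Almost surely $Z^{\star,(t)}\to Z^\star$, and $\EE\norm{Z^{\star,(t)}-Z^\star}\lesssim\sqrt{\sigma_t}$.
\end{enumerate}
\end{proposition}

For the next statement, define
\[
\rho(\beta):=\begin{cases}\norm{\beta-\bs}&\text{if }\beta\in\Oo,\\
\norm{\beta-\bs}+\norm{\beta-\bs}^2&\text{otherwise.}\end{cases}
\]

\begin{proposition}[Convergence of the online estimates]\label{prop:est}
Suppose that $\beta_t\to\bs$ almost surely.
\begin{enumerate}[label={\rm(\roman*)}]
\item Almost surely $\bar Z_t\to Z^\star$, and
\[
\EE\norm{\bar Z_t-Z^\star}\le\frac{GB}{\lambda}\,\sigma_t+\frac{LB^2}{\lambda}\sum_s\eta_s\EE\norm{\beta_s-\bs}.
\]
The last sum tends to $0$ if the numbers $\EE\norm{\beta_t-\bs}$ are finite and tend to $0$.
\item If $\bar\beta_t\to\bs$ almost surely, then $\gap_t(\bar\beta_t)\to0$ almost surely, and
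\[
\EE\abs{\gap_t(\bar\beta_t)}\lesssim\sigma_t+\EE\rho(\bar\beta_t)+\sum_s\eta_s\EE\rho(\beta_s).
\]
\end{enumerate}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:conv}.

\begin{remark}
\citet{LP} state these bounds in the norm $\norm{\cdot}_\infty\le\norm{\cdot}$, with $\epsilon_t=n\sigma_t$ in place of $\sigma_t$. Lemma~\ref{lem:avg} shows that $\sigma_t\to0$, and that $\sigma_t\le t^{-\gamma/2}$ for $\mu_t=t^{-\gamma}$ with $\gamma\in(1/2,1]$. This implies their rate $\epsilon_t=O(t^{1/2-\gamma})$, and improves it when $\gamma<1$.
\end{remark}

\begin{remark}\label{rem:rho}
When all $\beta_t$ and $\bar\beta_t$ lie in $\Oo$, Proposition~\ref{prop:est}(ii) gives the bound stated by \citet{LP},
\[
\EE\abs{\gap_t(\bar\beta_t)}\lesssim\epsilon_t+\EE\norm{\bar\beta_t-\bs}+\sum_s\eta_s\EE\norm{\beta_s-\bs}.
\]
For arbitrary iterates, quadratic terms also appear in the last display of their proof, and they cannot be omitted. Take $n=1$, $(x,y)\equiv(1,0)$ and $f_y(z)=z^2/2$, so that $\bs=0$. Let $\bar\beta_t=0$ and $\beta_s=U/s$, where $\EE\abs{U}<\infty=\EE U^2$. Then $\beta_s\to0$ almost surely and in mean, but $\gap_t(0)=\frac12U^2\sum_s\eta_ss^{-2}$ has infinite expectation.
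\end{remark}

\subsection{Online screening}\label{sec:rule}

The next two results are deterministic. For $\bar\beta,\hat\beta\in\RR^n$ and $g\in\Gg$, define
\begin{gather*}
R_t:=\gap_t(\bar\beta)+\Pt(\hat\beta)\big(\Omega^D(\bar Z_t)-1\big)_+,\\
N_g:=\sum_s\eta_s\Omega_g^D(x_s)^2,\qquad
r_g^{(t)}:=\frac{\sqrt{2LN_gR_t}}{\lambda}.
\end{gather*}

\begin{lemma}[Screen gap]\label{lem:gap}
For all $\bar\beta,\hat\beta\in\RR^n$ and $g\in\Gg$,
\[
\frac1{2L}\sum_s\eta_s\abs{\theta_s-\theta_s^{\star,(t)}}^2\le R_t
\qquad\text{and}\qquad
\Omega_g^D(\bar Z_t-Z^{\star,(t)})\le r_g^{(t)}.
\]
Moreover, $\theta^{\star,(t)}$ is the unique maximizer of $\Dt$ over feasible points.
\end{lemma}

\begin{corollary}[Online screen rule]\label{cor:rule}
If $1-\Omega_g^D(\bar Z_t)>r_g^{(t)}$, then $\beta_g^{\star,(t)}=0$ for every minimizer $\beta^{\star,(t)}$ of $\Pt$.
\end{corollary}

The proofs are in Appendix~\ref{app:rule}.

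\begin{remark}\label{rem:H3}
\citet{LP} use $f_y\ge0$ in the step $\lambda\Omega(\beta^{\star,(t)})\le\Pt(\hat\beta)$, and the lemma is false without it. Indeed, subtracting a constant from all the losses does not change $\theta$, $\bar Z_t$ or $\gap_t$. If $\Omega^D(\bar Z_t)>1$, a large enough constant therefore makes $R_t$ negative. The bound on $f_y(0)$ enters only in Proposition~\ref{prop:obj} and Corollary~\ref{cor:ident}; they introduce it in their proof of the former.
\end{remark}

Corollary~\ref{cor:rule} concerns the sampled objective. The following addition, which the four main results do not need, shows that the rule is eventually correct for \eqref{eq:P} as well.

\begin{corollary}[Finite identification]\label{cor:ident}
Suppose that $\beta_t\to\bs$ and $\bar\beta_t\to\bs$ almost surely. Let $\mathcal S_t$ be the set of groups that pass the test of Corollary~\ref{cor:rule} with $\bar\beta=\hat\beta=\bar\beta_t$. Then almost surely, for all large $t$,
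\[
\{g:\Omega_g^D(Z^\star)<1\}\subseteq\mathcal S_t\subseteq\{g:\bs_g=0\}.
\]
\end{corollary}

The outer sets coincide under the usual non-degeneracy condition, namely that $\Omega_g^D(Z^\star)<1$ whenever $\bs_g=0$. Convergence of the iterates is a hypothesis here. The corollary does not exclude an early false removal, so a method that prunes its iterates still needs safety checks.

\section{Conclusion}

The analysis of online screening comes down to one identity for the gap. At the minimizer of the sampled objective, the identity gives the safe radius. At the minimizer of the expected objective, it reduces the convergence of the certificates and of the gap to that of a single average of independent bounded vectors. Second moments are enough to control this average, both in mean and almost surely.

\appendix
\section{Appendix}

\subsection{Preliminaries}

\subsubsection{An identity for the gap}

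Fix $t$ and any $\theta\in\RR^t$ with $\Dt(\theta)$ finite, and let
\[
\phi_s(z):=f_{y_s}(z)+f_{y_s}^*(\theta_s)-\theta_sz.
\]
Since $\sum_s\eta_s\theta_sx_s^\top\beta=-\lambda\dotp{\bar Z_t}{\beta}$, we have for every $\beta\in\RR^n$
\begin{equation}\label{eq:id}
\gap_t(\beta)=\sum_s\eta_s\phi_s(x_s^\top\beta)+\lambda\big(\Omega(\beta)-\dotp{\bar Z_t}{\beta}\big).
\end{equation}

\begin{lemma}[Refined Fenchel--Young inequality]\label{lem:FY}
For all $z\in\RR$, $\phi_s(z)\ge\frac1{2L}\abs{f_{y_s}'(z)-\theta_s}^2$. If $f_{y_s}'(z)=\theta_s$, then $\phi_s(z)=0$.
\end{lemma}

\begin{proof}
By the definition of the conjugate, $\inf\phi_s=0$. The derivative $\phi_s'=f_{y_s}'-\theta_s$ is $L$-Lipschitz, so
\[
0\le\phi_s\big(z-\phi_s'(z)/L\big)\le\phi_s(z)-\phi_s'(z)^2/(2L).
\]
If $\phi_s'(z)=0$, then $z$ minimizes the convex function $\phi_s$.
\end{proof}

\subsubsection{Weighted averages}

\begin{lemma}\label{lem:avg}
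Assume \eqref{eq:mu}.
\begin{enumerate}[label={\rm(\roman*)}]
\item If a real sequence $(c_s)$ tends to $0$, then $\sum_s\eta_sc_s\to0$.
\item $\sigma_t\to0$. If $\mu_t=t^{-\gamma}$ with $\gamma\in(1/2,1]$, then $\sigma_t^2\le\mu_t$.
\item Let $\xi_s$ be i.i.d.\ bounded random vectors and $M_t:=\sum_s\eta_s(\xi_s-\EE\xi_s)$. Then $\EE\norm{M_t}^2\le\sigma_t^2\,\EE\norm{\xi_1}^2$, and $M_t\to0$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The weights sum to $1$. For fixed $m$, the first $m$ of them sum to $\prod_{i=m+1}^t(1-\mu_i)$, which tends to $0$ because $\sum_i\mu_i=\infty$.

(ii) Since $\eta_s\le\mu_s$, we have $\sigma_t^2\le\sum_s\eta_s\mu_s\to0$ by (i). For $\mu_t=t^{-\gamma}$, the inequality $t^\gamma\le1+(t-1)^\gamma$ says that $(1-\mu_t)\mu_{t-1}\le\mu_t$. By induction $\eta_s^{(t)}\le\mu_t$ for all $s\le t$, so $\sigma_t^2\le\mu_t$.

(iii) The first claim holds because variances add. For the second, we may take the $\xi_s$ real and centred, with $\abs{\xi_s}\le1$. Put $M_0=\sigma_0=0$. Summing the inequalities $\sigma_t^2\le(1-\mu_t)\sigma_{t-1}^2+\mu_t^2$ gives
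\[
\EE\sum_t\mu_tM_{t-1}^2\le\sum_t\mu_t\sigma_{t-1}^2\le\sum_t\mu_t^2<\infty.
\]
So almost surely $\sum_t\mu_tM_{t-1}^2<\infty$; fix such an outcome. We have $\abs{M_t}\le1$ and $\abs{M_t-M_{t-1}}=\mu_t\abs{\xi_t-M_{t-1}}\le2\mu_t$. Taylor's formula for the cube gives
\[
\abs{M_t^3-M_{t-1}^3}\le6\mu_tM_{t-1}^2+12\mu_t^2.
\]
The right side is summable, so $M_t^3$ converges, and hence so does $M_t$. The limit is $0$, since $\sum_t\mu_tM_{t-1}^2<\infty=\sum_t\mu_t$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:rule}}\label{app:rule}

We treat the screening rule first, because Lemma~\ref{lem:gap} is used for Proposition~\ref{prop:obj}.

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
The argument applies to any $\theta$ with $\Dt(\theta)$ finite. Write $b=\beta^{\star,(t)}$. By Lemma~\ref{lem:FY}, the identity \eqref{eq:id} and $\dotp{\bar Z_t}{b}\le\Omega^D(\bar Z_t)\Omega(b)$,
\begin{equation}\label{eq:chain}
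\begin{aligned}
\frac1{2L}\sum_s\eta_s\abs{\theta_s-\theta_s^{\star,(t)}}^2
&\le\sum_s\eta_s\phi_s(x_s^\top b)\\
&\le\gap_t(b)+\lambda\Omega(b)\big(\Omega^D(\bar Z_t)-1\big)_+.
\end{aligned}
\end{equation}
This is at most $R_t$, because $\gap_t(b)\le\gap_t(\bar\beta)$ and $\lambda\Omega(b)\le\Pt(b)\le\Pt(\hat\beta)$. The triangle and Cauchy--Schwarz inequalities then give
\[
\Omega_g^D(\bar Z_t-Z^{\star,(t)})
\le\frac1\lambda\sum_s\eta_s\abs{\theta_s-\theta_s^{\star,(t)}}\,\Omega_g^D(x_s)\le r_g^{(t)}.
\]

For the last claim, $\theta^{\star,(t)}$ is feasible by \eqref{eq:subdiff}. With $\theta=\theta^{\star,(t)}$, both terms on the right of \eqref{eq:id} vanish at $b$, so $\Dt(\theta^{\star,(t)})=\Pt(b)$. For any other feasible $\theta$, \eqref{eq:chain} gives $\Pt(b)-\Dt(\theta)>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rule}]
By Lemma~\ref{lem:gap}, $\Omega_g^D(Z^{\star,(t)})\le\Omega_g^D(\bar Z_t)+r_g^{(t)}<1$. Apply \eqref{eq:support}.
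\end{proof}

\subsection{Proofs for Section~\ref{sec:conv}}\label{app:conv}

Let $W_t$ be the certificate of the constant iterates $\beta_s\equiv\bs$, and let $\delta_t$ be its error:
\[
W_t:=-\frac1\lambda\sum_s\eta_sf_{y_s}'(x_s^\top\bs)x_s,\qquad\delta_t:=\norm{W_t-Z^\star}.
\]
The vector $W_t$ is an average of i.i.d.\ vectors with mean $Z^\star$ and norm at most $GB/\lambda$. By Lemma~\ref{lem:avg}(iii),
\begin{equation}\label{eq:delta}
\delta_t\to0\ \text{ almost surely},\qquad\EE\delta_t\le\frac{GB}{\lambda}\,\sigma_t.
\end{equation}
Since $\Omega(\bs)=\dotp{Z^\star}{\bs}$, the identity \eqref{eq:id} at $\bs$ reads, for any iterates,
\begin{equation}\label{eq:idstar}
\gap_t(\bs)=\sum_s\eta_s\phi_s(x_s^\top\bs)+\lambda\dotp{Z^\star-\bar Z_t}{\bs}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:obj}]
\textbf{Claim (i).} We may take $C$ to be a ball centred at $0$. By \eqref{eq:growth}, the maps $\beta\mapsto f_y(x^\top\beta)$ share a Lipschitz constant $\ell$ on $C$. By \eqref{H3} they are therefore uniformly bounded there. So $\Pt-P_\lambda$ is $2\ell$-Lipschitz on $C$, and by Lemma~\ref{lem:avg}(iii) it tends to $0$ almost surely on a finite $1/k$-net of $C$. Hence, almost surely, $\limsup_t\sup_C\abs{\Pt-P_\lambda}\le2\ell/k$ for every integer $k\ge1$.

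\smallskip\noindent
\textbf{Claim (ii).} Apply Lemma~\ref{lem:gap} to the constant iterates $\beta_s\equiv\bs$, with $\bar\beta=\bs$ and $\hat\beta=0$. Their certificate is $W_t$, and the sum in \eqref{eq:idstar} vanishes by Lemma~\ref{lem:FY}. Since $\Pt(0)\le K$ and $\Omega^D(Z^\star)\le1$,
\[
R_t\le\lambda\dotp{Z^\star-W_t}{\bs}+K\,\Omega^D(W_t-Z^\star)\lesssim\delta_t.
\]
As $N_g\lesssim1$, the lemma gives $\norm{Z^{\star,(t)}-W_t}\lesssim\sqrt{\delta_t}$. Thus $\norm{Z^{\star,(t)}-Z^\star}\lesssim\sqrt{\delta_t}+\delta_t$. Both assertions follow from \eqref{eq:delta}, since $\EE\sqrt{\delta_t}\le\sqrt{\EE\delta_t}$ and $\sigma_t\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
\textbf{Claim (i).} Comparing $\bar Z_t$ with $W_t$ term by term and using \eqref{H1}, we get
\begin{equation}\label{eq:Z}
\norm{\bar Z_t-Z^\star}\le\delta_t+\frac{LB^2}{\lambda}\sum_s\eta_s\norm{\beta_s-\bs}.
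\end{equation}
All the assertions follow from \eqref{eq:delta} and Lemma~\ref{lem:avg}(i).

\smallskip\noindent
\textbf{Claim (ii).} By \eqref{eq:idstar},
\[
\gap_t(\bar\beta_t)=\big(\Pt(\bar\beta_t)-\Pt(\bs)\big)+\sum_s\eta_s\phi_s(x_s^\top\bs)+\lambda\dotp{Z^\star-\bar Z_t}{\bs}.
\]
Since $f_y'$ is monotone, \eqref{eq:G} and \eqref{eq:growth} show that $\abs{f_y'(z)}\,\abs{x^\top(\beta-\bs)}\lesssim\rho(\beta)$ for every $z$ in the closed interval between $x^\top\beta$ and $x^\top\bs$. Also $\Omega$ is Lipschitz, and $\phi_s(x_s^\top\beta_s)=0$ by Lemma~\ref{lem:FY}. The mean value theorem therefore gives
\[
\abs{\Pt(\bar\beta_t)-\Pt(\bs)}\lesssim\rho(\bar\beta_t)
\qquad\text{and}\qquad
0\le\phi_s(x_s^\top\bs)\lesssim\rho(\beta_s).
\]
Bounding the third term by \eqref{eq:Z}, we obtain
\[
\abs{\gap_t(\bar\beta_t)}\lesssim\delta_t+\rho(\bar\beta_t)+\sum_s\eta_s\rho(\beta_s).
\]
Again \eqref{eq:delta} and Lemma~\ref{lem:avg}(i) give both assertions.
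\end{proof}

\subsection{Proof of finite identification}

\begin{proof}[Proof of Corollary~\ref{cor:ident}]
By the two propositions, almost surely $\gap_t(\bar\beta_t)\to0$, $\bar Z_t\to Z^\star$ and $\Pt(\bar\beta_t)$ is bounded. Hence $R_t\to0$ and every radius tends to $0$. This proves the first inclusion.

Now let $\bs_g\ne0$. By \eqref{eq:support}, $\Omega_g^D(Z^\star)=1$, so $u_t:=1-\Omega_g^D(\bar Z_t)\to0$. From \eqref{eq:id}, $\phi_s\ge0$ and $\Pt\ge\lambda\Omega$,
\[
R_t\ge\lambda\sum_{h\in\Gg}\Omega_h(\bar\beta_{t,h})\Big(1-\Omega_h^D(\bar Z_t)+\big(\Omega^D(\bar Z_t)-1\big)_+\Big)\ge\lambda\,\Omega_g(\bar\beta_{t,g})\,u_t,
\]
because every summand is non-negative. If $g\in\mathcal S_t$, then $u_t>0$ and $u_t^2>2LN_gR_t/\lambda^2$, so
\[
u_t>\frac{2L}{\lambda}\,N_g\,\Omega_g(\bar\beta_{t,g}).
\]
By Lemma~\ref{lem:avg}(iii), $N_g\to\EE[\Omega_g^D(x)^2]$ almost surely, and this limit is positive because $Z_g^\star\ne0$. The right side thus has a positive limit while $u_t\to0$. So $g\in\mathcal S_t$ for only finitely many $t$. As $\Gg$ is finite, the second inclusion follows.
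\end{proof}

\end{document}
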